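\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\val}{\boldsymbol{\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Hel}{Hel}

\title{The Communication Cost of Lloyd's Minima\\ with Distributed Data}
\author{Claude}
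\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits a network of agents must exchange to find a Lloyd's minimum of their joint dataset, that is, a fixed point of the $K$-means iteration with no empty cluster. We show that, in the worst case, no protocol does substantially better than sending all the data to one agent. On every connected graph $G$, with $N$ unweighted points in dimension $\log^3N$ and $K=2$, the randomized communication cost is at least $\diam(G)\,N^{1-o(1)}$, and the exponent is optimal. The protocol may use unlimited interaction and computation and may return any Lloyd's minimum. The bound persists if the agents need only locate the cluster heads to within a $1/\mathrm{polylog}(N)$ fraction of the radius of the data. In contrast, a clustering whose cost is within a factor $1+1/\mathrm{polylog}(N)$ of the global optimum is known to be computable with $\mathrm{polylog}(N)$ bits between two agents.
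\end{abstract}

\section{Introduction}

In sensor networks, federated learning and edge computing, the data to be clustered is spread over many devices, and moving it is expensive. Distributed $K$-means methods therefore exchange short summaries, such as cluster heads, counts and sums. Since global optimization is NP-hard, their usual target is a \emph{Lloyd's minimum} \cite{lloyd}: each head is the centroid of its cluster, and each point is assigned to a nearest head.

Kar and Swenson \cite{ks} proposed such a method, $NK$-means, for arbitrary connected networks and essentially arbitrary data. They proved that its limit points approach the set of Lloyd's minima as a penalty parameter grows, and that its partitions settle in finite time. Their results do not bound the communication spent along the way. This leaves a basic question about the whole approach. \emph{Can a Lloyd's minimum always be found with much less communication than it takes to collect the data?}

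There are reasons to expect that it can. A proposed Lloyd's minimum is checked by one exchange of counts and sums. The agents may choose whichever minimum is easiest to find, and coresets give them a nearly optimal starting point at little cost. We prove that the answer is nevertheless negative.

\medskip
\noindent\textbf{Main Contributions}.

1. We show that finding a Lloyd's minimum takes $\diam(G)\,N^{1-o(1)}$ bits on every connected graph $G$, for every fixed $K\ge2$ and in polylogarithmic dimension (Theorem~\ref{th:main} and Corollary~\ref{cor:K}). This matches the cost of collecting the data, up to the $o(1)$ in the exponent and the size of message headers.

2. We show that the bound already applies to coarse approximations of the heads or of the partition. Thus there is no guarantee of the kind proved in \cite{ks}, for minima without empty clusters, whose communication is polynomial in the dimension, the inverse accuracy and $\log N$. The bound extends to Hartigan's minima and to multipass streaming (Corollaries~\ref{cor:K} and~\ref{cor:stream}).

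3. We develop two tools. The first is a search problem with nearly linear communication cost that is solved by every equilibrium of a threshold network with few variables (Theorems~\ref{th:check} and~\ref{th:net}). The second realizes such networks by unweighted $2$-means instances, with polylogarithmic overhead and with control of \emph{all} their Lloyd's minima (Theorem~\ref{th:geom}).

\medskip
\noindent\textbf{Related Work}.
Besides \cite{ks}, distributed forms of Lloyd's algorithm appear in \cite{oliva}, which simulates the centralized iteration by consensus, and in \cite{vardhan}, which proves fast convergence for well initialized mixture models. A second line of work approximates the optimal \emph{cost} through coresets \cite{balcan}. With $M$ agents and a coordinator, and with $p$-dimensional integer points bounded by $\Delta$, the protocol of \cite{cwwz} achieves a factor $1+\varepsilon$ using $\tilde O(MK+Kp/\varepsilon^4+Kp\log(N\Delta))$ bits. Lower bounds of $\Omega(MK)$ for approximation are given in \cite{cswz}. These do not grow with $N$, and they do not apply to Lloyd's minima, whose cost can be far from optimal. We know of no earlier communication lower bound for Lloyd's minima that is polynomial in $N$ for fixed $K$ and small dimension.

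Lloyd's algorithm can be slow from a bad start \cite{hs,av,vattani}, and predicting its output is PSPACE-complete \cite{rw}. These results concern the trajectory of one algorithm. Finding a Hartigan minimum, which is a more restrictive notion, is PLS-complete \cite{mmrs}. That result concerns computation, which is free in our model.

The closest result in communication complexity is due to Babichenko, Dobzinski and Nisan \cite{bdn}. They show that finding a local maximum of the sum of two arbitrary functions on a grid or hypercube costs about the square root of the number of vertices. We need a nearly linear bound, for the special functions that arise as $K$-means costs.

Several of our techniques have earlier sources. Section~\ref{sec:check} uses the information method of \cite{bjks}, together with a symmetry between two planted solutions that is in the spirit of \cite{gp}. Hierarchies of checkpoints go back to \cite{bennett}, and verifiable checkpoints underlie cryptographic hardness results for total search \cite{chkprr}. Encoding computation in the equilibria of threshold networks follows the tradition of \cite{sy}. Heavily repeated points that hold the heads in place are standard in lower bounds for Lloyd's algorithm \cite{av,vattani}, and our ladders resemble the example of \cite{hs}, in which a boundary advances one point at a time.

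\medskip
\noindent\textbf{Organization.}
Sections~\ref{sec:notation} and~\ref{sec:form} fix the notation and the model. Section~\ref{sec:aux} defines two auxiliary problems. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:example} illustrates the main geometric device. Sections~\ref{sec:check}--\ref{sec:geom} prove the three steps of the reduction, and Section~\ref{sec:final} combines them.

\section{Notation}\label{sec:notation}

We write $[m]=\{1,\dots,m\}$. Logarithms and entropies are in base $2$, $\|\cdot\|$ is the Euclidean norm, and $\oplus$ is addition over $\mathbb F_2$. For $a\in\{0,1\}^d$ we write $|z-a|$ for the affine function $\sum_{\kappa:a_\kappa=0}z_\kappa+\sum_{\kappa:a_\kappa=1}(1-z_\kappa)$, which is the $\ell_1$ distance when $z\in[0,1]^d$.

Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$. The Hellinger distance is given by $\Hel(P,P')^2=1-\sum_\pi\sqrt{P(\pi)P'(\pi)}$. It is a metric, its square is at most the Kullback--Leibler divergence, and total variation distance is at most $\sqrt2\,\Hel$. Appendix A lists the recurring symbols.

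\section{Problem Formulation and Preliminaries}\label{sec:form}

\subsection{Lloyd's Minima}

A dataset $\calD$ is a list of at least $K$ points of $\R^p$. As in \cite{ks}, points may repeat. Let $R_0=\max_{\vy\in\calD}\|\vy\|$.

\begin{definition}
A \emph{Lloyd's minimum} is a partition $\calP^1,\dots,\calP^K$ of $\calD$ into nonempty clusters, whose centroids (heads) $\vc^1,\dots,\vc^K$ satisfy $\|\vy-\vc^k\|\le\|\vy-\vc^{k'}\|$ for all $k,k'$ and all $\vy\in\calP^k$.
\end{definition}

Ties may be broken in any way. Unlike \cite{ks}, we exclude empty clusters, since otherwise one could always put all the data in a single cluster. If a point is strictly closer to another head, then it is not alone in its cluster, and transferring it lowers the $K$-means cost. Hence a partition into nonempty clusters that no single transfer improves, called a \emph{Hartigan minimum}, is a Lloyd's minimum. In particular, Lloyd's minima exist.

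\subsection{Protocols for Distributed Data}

There are $M\ge2$ agents at the vertices of a known connected graph $G$. Agent $m$ holds a possibly empty list $\calD_m$, and $\calD$ is the concatenation of these lists. An input is \emph{of type $(N,p,\Delta)$} if $\calD$ has at most $N$ points, all in $\{-\Delta,\dots,\Delta\}^p$.

A protocol runs in synchronous rounds, with shared and private randomness and unlimited local computation. A message is a self-delimiting bit string that includes its round number and link, so timing is not a free channel. The \emph{cost} of a protocol is the worst-case total length of its messages. We consider two forms of output.

\begin{definition}
A protocol is \emph{$\delta$-accurate for labels} if, on every input and with probability at least $2/3$, the agents label their own points in agreement with some Lloyd's minimum, except on at most $\delta|\calD|$ points. It is \emph{$\delta$-accurate for heads} if, with the same probability, each agent outputs $K$ vectors that lie within $\delta R_0$ of the respective heads of some Lloyd's minimum.
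\end{definition}

\section{Two Auxiliary Problems}\label{sec:aux}

\subsection{The Checkpoint Problem}

Let $b\ge8$ be a power of two, let $L\ge1$, and put $n=b^L$ and $d=1+\log n$. Consider the complete $b$-ary tree with $n$ leaves. A node of height $j$ is a string $\nu=(i_{L-1},\dots,i_j)\in[b]^{L-j}$, and the root is the empty string.

For a leaf $\ell$, let $\lambda(\ell)\in\mathbb F_2^d$ consist of a $1$ followed by the binary encodings of the indices of $\ell$. Let $V_\nu$ be the span of the vectors $\lambda(\ell)$ over the leaves below $\nu$. If $\nu$ has height $j$, then $|V_\nu|\le2b^j$, because the first bit of a vector in $V_\nu$ determines the bits that encode $\nu$. A \emph{cell} is a pair $(\nu,a)$ with $a\in V_\nu$. There are at most $2n(L+1)$ cells.

\begin{definition}[Checkpoint problem]
For every node $\nu$, Alice holds $X_\nu\subset V_\nu$ and Bob holds $Y_\nu\subset V_\nu$. They are promised that $X_\nu\cap Y_\nu$ has exactly one element $J_\nu$, and that $J_\nu=J_{\nu1}\oplus\dots\oplus J_{\nu b}$ for every internal node $\nu$. They must find $J_{\rm root}$.
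\end{definition}

A guess for $J_\nu$ is easy to check. Once it is confirmed, the values below $\nu$ can be forgotten. The problem can therefore be solved by a local search with very little memory.

\subsection{Threshold Networks}

A \emph{network} has variables $z_i$, $i\in I$, each with a positive integer \emph{scale} $h_i$ and a \emph{bias} $\theta_i$. It also has a list of \emph{gates}, which are affine functions $g(z)=g(0)+\sum_iw_{gi}z_i$. A gate is \emph{on} at $z$ if $g(z)>0$. The \emph{field} of variable $i$ is
\[
\phi_i(z)=\theta_i+\sum_{g\text{ on at }z}w_{gi}.
\]
A point $z\in\{0,1\}^I$ is an \emph{equilibrium} if, for every $i$, we have $z_i=1$ exactly when $\phi_i(z)>0$.

\begin{definition}\label{def:net}
Let $Q\ge2^{10}$ and $h\ge1$ be integers. A \emph{$(Q,h)$-network} is a network with the following properties.
\begin{itemize}
\item[(N1)] It has at most $Q$ variables and at most $Qh$ gates. Moreover $h_i\le h$, $|w_{gi}|\le Qh_i$, $|\theta_i|\le Qh_i$ and $|g(0)|\le Q^2h$.
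\item[(N2)] Each $w_{gi}$ is a multiple of $4h_i$, each $\theta_i$ is an odd multiple of $h_i$, and each $g(0)$ is an odd integer.
\item[(N3)] For all $z\in[0,1]^I$ and $u\ge0$, at most $Q(1+u)$ gates have $g(z)\ge-u$.
\end{itemize}
Its \emph{frame} consists of $Q$, $h$, $I$, the scales, the biases and the number of gates.
\end{definition}

\section{Main Results}\label{sec:main}

Our principal result determines the exponent of $N$ in the communication cost.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that the following holds for all sufficiently large $N$ and all connected graphs $G$ with $M\ge2$ vertices. Let $K=2$, $p=\lceil\log^3N\rceil$, $\Delta=N^C$ and $\delta=(\log N)^{-C}$. Every protocol for inputs of type $(N,p,\Delta)$ that is $\delta$-accurate, for labels or for heads, has cost at least
\[
\diam(G)\,N^{\,1-C/\log\log N}.
\]
Conversely, exact labels can be computed at cost $O(\diam(G)\,Np\log(MN))$.

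For every fixed $\varepsilon>0$ and all sufficiently large $N$, the lower bound $\diam(G)\,N^{1-\varepsilon}$ already holds in a dimension $p=O_\varepsilon(\log^2N)$.
\end{theorem}

The proof, in Section~\ref{sec:final}, combines three results. The first says that checkpoints save almost no communication.

\begin{theorem}\label{th:check}
Suppose a two-party protocol with shared randomness $\mathcal R$ solves the checkpoint problem with probability at least $2/3$, and its transcript $\Pi$ includes the answer. Under the input distribution of Section~\ref{sec:check}, $\mathsf H(\Pi\mid\mathcal R)\ge2^{-14}(b/4)^L$.
\end{theorem}

The second turns the checkpoint problem into the search for an arbitrary equilibrium.

\begin{theorem}\label{th:net}
For each $b,L$ and each pair of set families $X,Y$, there is a $(Q,h)$-network with $Q=\Theta(b^5d^2)$, $h=(128b)^L$ and $O(bLd)$ variables that has the following properties. Its frame depends only on $b,L$. Its gates form two lists, one determined by $X$ and the other by $Y$. If $X,Y$ satisfy the promise, then at every equilibrium $d$ designated variables of scale $h$ spell out $J_{\rm root}$.
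\end{theorem}

The third realizes any such network by a dataset.

\begin{theorem}\label{th:geom}
For every $(Q,h)$-network there is a dataset $\calD$ of at most $5Q^{110}h$ integer points, in dimension $2|I|+2$ and with coordinates of size $(Qh)^{O(1)}$, such that the following hold.
\begin{itemize}
\item[(i)] Each gate contributes four points, which depend only on that gate and the frame. The remaining points, called \emph{public}, depend only on the frame.
\item[(ii)] Every Lloyd's minimum of $\calD$ with $K=2$ determines an equilibrium $z$. Given the frame, each $z_i$ with $h_i=h$ can be recovered from the labels of the public points, even if $Q^{-114}|\calD|$ of them are wrong. It can also be recovered from vectors within $Q^{-114}R_0$ of the heads.
\end{itemize}
\end{theorem}

Two further statements follow from Theorem~\ref{th:main}.

\begin{corollary}\label{cor:K}
The lower bounds for labels in Theorem~\ref{th:main} hold for every fixed $K\ge2$, with $C$ depending on $K$. They also hold for Hartigan minima.
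\end{corollary}

\begin{corollary}\label{cor:stream}
Take $K,p,\Delta,\delta$ as in Theorem~\ref{th:main}. Suppose a streaming algorithm makes $P$ passes with $S$ bits of memory and, with probability $2/3$, outputs vectors within $\delta R_0$ of the heads of a Lloyd's minimum. Then $PS\ge N^{1-o(1)}$.
\end{corollary}

\subsection{Discussion}

\noindent\textbf{Iterative Methods}.
Suppose two agents exchange $\mathrm{poly}(p)$ numbers of $\mathrm{polylog}(N)$ bits per iteration. This covers Lloyd's algorithm and implementations of $NK$-means at that precision. By Theorem~\ref{th:main}, such a method needs $N^{1-o(1)}$ iterations in the worst case to come near a Lloyd's minimum. The conclusion holds for all step sizes, penalty parameters and restart rules. It also holds after any initialization that uses $N^{1-\Omega(1)}$ bits.

\medskip
\noindent\textbf{Local and Global Guarantees}.
On the same inputs, two agents can come within a factor $1+1/\mathrm{polylog}(N)$ of the optimal cost using $\mathrm{polylog}(N)$ bits \cite{balcan,cwwz}. Measured by communication, being near a local minimum is thus exponentially more demanding than being nearly optimal.

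\medskip
\noindent\textbf{Scope of the Bound}.
Accuracy here means distance to an exact Lloyd's minimum, as in \cite{ks}. The theorem does not apply to the weaker requirement that one more Lloyd step should improve the cost only slightly. It is an asymptotic worst-case statement, and we have not tried to reduce the large powers of $Q$.

\section{Illustrative Example}\label{sec:example}

Suppose the data consists of pairs $\pm\vy$ and the clustering separates each pair. Barring ties, the sum $\vx$ of one cluster at a Lloyd's minimum satisfies $\vx=\sum_\vy\operatorname{sign}\ip{\vy}{\vx}\,\vy$, where the sum is over pairs. Each pair therefore acts as a switch that both reads and changes $\vx$.

We need to store a bit that changes a coordinate of $\vx$ by a large amount $m$, and yet can be flipped by a few other points. Taking $m$ copies of a unit vector fails, because the copies hold one another in place.

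Instead, take points $\vp_0,\dots,\vp_m$ at roughly unit spacing on a large circle centered at the origin, and use the chords $\vy_k=\vp_k-\vp_{k-1}$ as switches. After a constant offset and a rescaling, turning on the first $k$ chords contributes $\vp_k$ to $\vx$. Since the points $\vp_k$ have equal norms,
\[
\ip{\vy_k}{\vp_k}=\tfrac12\|\vy_k\|^2,\qquad \ip{\vy_{k+1}}{\vp_k}=-\tfrac12\|\vy_{k+1}\|^2 .
\]
Every position is thus held by a margin of only about $1/2$, however large $m$ is. Under an outside push of size one along the arc, only one end of the arc is stable. We call this device a \emph{ladder}. It lets us realize a variable of scale $h_i$ with a number of points linear in $h_i$, which preserves the exponent in Theorem~\ref{th:main}.

\section{Communication Cost of the Checkpoint Problem}\label{sec:check}

This section proves Theorem~\ref{th:check}. We regard an input as a pair of membership bits for each cell.

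Draw $\omega\in\{0,1\}^n$ uniformly, and set $J_\nu=\bigoplus_{\ell\text{ below }\nu}\omega_\ell\lambda(\ell)$. The cells $(\nu,J_\nu)$ are \emph{planted} and receive the bits $(1,1)$. For every cell $c$, independently draw a uniform owner $O_c\in\{\text{Alice},\text{Bob}\}$ and a uniform bit $Z_c$. In a cell that is not planted, the owner receives $Z_c$ and the other player receives $0$. The promise always holds.

\begin{proof}[Proof of Theorem~\ref{th:check}]
For a leaf $\ell$, let
\[
S(\omega,\ell)=\{(\nu,J_\nu\oplus\lambda(\ell)):\ \nu\text{ lies on the path from $\ell$ to the root}\}.
\]
These are the $L+1$ cells that become planted if $\omega_\ell$ is flipped. For fixed $\omega$, the $n$ sets $S(\omega,\ell)$ are pairwise disjoint and contain no planted cell. The bits $Z_c$ are independent, so
\begin{equation}\label{eq:info}
\sum_\ell\mathsf I\big(Z_{S(\omega,\ell)};\Pi\mid\omega,O,\mathcal R\big)\le\mathsf H(\Pi\mid\mathcal R)=:\mathsf H_0 .
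\end{equation}

Draw $\ell$ uniformly and write $S=S(\omega,\ell)$. Fix $\omega$, $\ell$, $\mathcal R$ and the owners outside $S$, and let $\iota=\mathsf I(Z_S;\Pi\mid O_S)$ under this conditioning. By \eqref{eq:info}, $\mathbb E\,\iota\le\mathsf H_0/n$.

For $x,y\in\{0,1\}^S$, let $P^{x,y}$ be the law of $\Pi$ when the players' bits on $S$ are set to $x$ and $y$. Under our conditioning their inputs outside $S$ are independent. The rectangle property of protocols therefore gives a factorization $P^{x,y}(\pi)=F(\pi,x)F'(\pi,y)$, and hence the cut-and-paste identity of \cite{bjks}:
\begin{equation}\label{eq:cut}
\Hel(P^{\mathbf1,\mathbf1},P^{\mathbf0,\mathbf0})=\Hel(P^{\mathbf1,\mathbf0},P^{\mathbf0,\mathbf1}).
\end{equation}

The number $\iota$ is the average, over the $4^{L+1}$ values of $(O_S,Z_S)$, of the divergence of the law of $\Pi$ given $(O_S,Z_S)$ from its law given $O_S$. Each of these divergences is thus at most $\zeta^2$, where $\zeta=2^{L+1}\sqrt\iota$. Every pair $(x,y)$ with disjoint supports arises from some $(O_S,Z_S)$, and $(\mathbf0,\mathbf0)$ arises from the same $O_S$. For such pairs, $\Hel(P^{x,y},P^{\mathbf0,\mathbf0})\le2\zeta$. By \eqref{eq:cut}, $\Hel(P^{\mathbf1,\mathbf1},P^{\mathbf0,\mathbf0})\le4\zeta$. Consequently $P^{\mathbf1,\mathbf1}$ is within $6\sqrt2\,\zeta\le9\zeta$ of every such $P^{x,y}$ in total variation.

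Now modify the experiment by overwriting the cells of $S$ with $(1,1)$. By the last estimate and Jensen's inequality, the protocol still answers $J_{\rm root}$ with probability at least
\[
\tfrac23-9\cdot2^{L+1}\sqrt{\mathsf H_0/n}.
\]
In the modified experiment, flipping $\omega_\ell$ leaves the law of the input unchanged, but it changes $J_{\rm root}$ by $\lambda(\ell)\ne0$. The probability above is therefore at most $1/2$. Hence $\mathsf H_0\ge n/(108^2\,4^L)\ge2^{-14}(b/4)^L$.
\end{proof}

\section{Checkpoints and Equilibria}\label{sec:net}

This section proves Theorem~\ref{th:net}. We describe the network, verify Definition~\ref{def:net}, and then analyze the equilibria.

\subsection{Construction of the Network}

Let $B=128b$, and let $\Lambda$ be the power of two in $[2^{20}b^5d^2,2^{21}b^5d^2)$. Put
\[
Q=4\Lambda,\qquad h=B^L,\qquad H_j=\Lambda B^j\ \ (j\ge-1),\qquad \eta_j=16bB^j\ \ (j\ge0).
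\]

\noindent\textbf{Variables}.
There are levels $j=0,\dots,L$. Level $L$ has one \emph{slot}, used by the root. Every other level $j$ has $b$ slots, and the node $(i_{L-1},\dots,i_j)$ uses slot $i_j$. Slot $i$ of level $j$ has a one-bit \emph{flag} $v_{j,i}$ and a $d$-bit \emph{register} $r_{j,i}$. Each level also has a $d$-bit \emph{hint} $s_j$.

All variables of level $j$ have scale $B^j$. Flags have bias $-\frac32H_j+B^j$. Register and hint bits have bias $-3\eta_j+B^j$. Define the affine functions
\[
\sel_{k,i}=v_{k,i}+\sum_{i'<i}(1-v_{k,i'}),\qquad
\mu_{j,\kappa}=s_{j,\kappa}+\sum_ir_{j,i,\kappa}\quad(\kappa\in[d]),
\]
\[
\pen_j(\nu)=\sum_{k=j+1}^{L-1}4\max\{H_j,B^k\}\,\sel_{k,i_k},
\]
where the $i_k$ are the indices of $\nu$. At a Boolean point, the \emph{selector} $\sel_{k,i}$ vanishes exactly when $i$ is the first slot of level $k$ whose flag is $0$. On the whole unit cube,
\begin{equation}\label{eq:sel}
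\sel_{k,i}\ge0,\qquad \sel_{k,i}+\sel_{k,i'}\ge1\quad(i\ne i').
\end{equation}

\noindent\textbf{Table gates}.
Let $\nu$ have height $j$ and use slot $i$. For each $a\in X_\nu$, Alice adds the gate
\[
1+H_jv_{j,i}-4B^j|s_j-a|-4H_j|r_{j,i}-a|-\pen_j(\nu),
\]
which is said to have level $j$. Bob does the same for each $a\in Y_\nu$.

\medskip
\noindent\textbf{Leaf gates}.
For each leaf $\ell$, every player whose set at $\ell$ contains $\lambda(\ell)$ adds the gate
\[
1+2\eta_0\sum_{\kappa:\lambda(\ell)_\kappa=1}\mu_{0,\kappa}-\pen_{-1}(\ell).
\]
These gates have level $-1$. On the unit cube their middle term lies between $0$ and $32b(b+1)d\le H_{-1}$.

\medskip
\noindent\textbf{Counting gates}.
For $j\in[L]$, $\kappa\in[d]$ and $m\in[b]$, Alice adds the gate
\[
1+16b\eta_j\Big(2\sum_ir_{j-1,i,\kappa}-2m+1\Big)-64b^2\eta_j\sum_i(1-v_{j-1,i})+(-1)^{m+1}4\eta_j\,\mu_{j,\kappa}.
\]

Finally, each player pads their table and leaf gates to a total of $2n(L+2)$, using constant gates of value $-(2h+1)$. The frame then depends only on $b$ and $L$.

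\begin{lemma}\label{lm:valid}
This is a $(Q,h)$-network with at most $3bd(L+1)$ variables.
\end{lemma}

\begin{proof}
The number of variables and properties (N1) and (N2) can be read from the formulas, using $L+1\le d$, $n\le h$, and the fact that $H_j$ and $B^k$ are powers of two.

For (N3) we may assume $u<h$, since there are at most $Qh$ gates in all. The padding gates are then not counted. Fix $z\in[0,1]^I$, a player and a level $j\ge-1$. Let $g,g'$ be two of that player's table or leaf gates of level $j$, both with value at least $-u$. If their nodes differ in an index $i_k$ with $k>j$, then \eqref{eq:sel} gives
\[
-2u\le g(z)+g'(z)\le2+2H_j-4\max\{H_j,B^k\}\le-B^k .
\]
If they are table gates of the same node with $a\ne a'$, then $|r_{j,i}-a|+|r_{j,i}-a'|\ge1$, which gives $-2u\le2-2H_j\le-B^j$.

Let $k^*\ge0$ be the largest integer with $B^{k^*}\le2u$. If there is none, or if $j>k^*$, at most $b$ gates of this player and level are counted. Otherwise all the counted gates lie in one subtree of height at most $k^*+1$, so there are at most $2b^{k^*+1}\le4bu$ of them. Adding the counting gates, the total is at most $8b(L+2)(1+u)+Lbd\le Q(1+u)$.
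\end{proof}

\subsection{Analysis of Equilibria}

At a Boolean point the gates behave as follows.
\begin{itemize}
\item[(G1)] A table gate $(\nu,a)$ of level $j$ can be on only if $r_{j,i}=a$ and $\pen_j(\nu)=0$. When $v_{j,i}=0$, it is on exactly when these two conditions hold and $s_j=a$.
\item[(G2)] A leaf gate of $\ell$ is on exactly when $\pen_{-1}(\ell)=0$.
\item[(G3)] The counting gate $(j,\kappa,m)$ is on exactly when all flags of level $j-1$ equal $1$ and $\sum_ir_{j-1,i,\kappa}\ge m$.
\end{itemize}
The first two facts follow from $4H_j>1+H_j$ and $4B^j>1$. For (G3), the first and last terms of the gate together have absolute value below $16b\eta_j$, while the second term is an odd multiple of $16b\eta_j$ and is less than $32b^2\eta_j$.

By (G1) and \eqref{eq:sel}, at most two table gates of any slot are on. If two are on, they belong to the same cell and to different players. Likewise, at most two leaf gates are on.

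\begin{lemma}\label{lm:flag}
At an equilibrium, $v_{k,i}=1$ if and only if two table gates of its slot are on.
\end{lemma}

\begin{proof}
Each such gate adds $H_k$ to the field of $v_{k,i}$. Through their selectors, the table and leaf gates of lower levels contribute, in absolute value, at most
\[
\sum_{j=-1}^{k-1}2b\cdot4(H_j+B^k)\le16bH_{k-1}+8b(L+1)B^k\le H_k/4 .
\]
The counting gates contribute at most $bd\cdot64b^2\eta_{k+1}=2^{17}b^5dB^k\le H_k/8$. No other gate involves this flag. Its bias is $-\frac32H_k+B^k$, so its field is positive when two of its table gates are on and negative otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:net}]
By Lemma~\ref{lm:valid}, it remains to show that $r_{L,1}=J_{\rm root}$ at every equilibrium. Lemma~\ref{lm:flag}, (G1) and the promise give the following fact.
\begin{itemize}
\item[($*$)] If $v_{j,i}=1$, then $r_{j,i}=J_\nu$, where $\nu$ is the unique node of height $j$ that uses slot $i$ and has $\pen_j(\nu)=0$.
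\end{itemize}
It thus suffices to prove $v_{L,1}=1$.

Suppose $v_{L,1}=0$, and descend from the root. As long as the next level down has a flag equal to $0$, move to the child that uses the first such slot. The descent stops at a node $\nu$, of some height $j$ and slot $i$, with $v_{j,i}=0$. All the selectors $\sel_{k,i_k}$ of $\nu$, for $j\le k<L$, vanish.

Call the total coefficient of $\mu_{j,\kappa}$ in the gates that are on the \emph{drive} of bit $\kappa$. We claim that the drive is $4\eta_j$ if $(J_\nu)_\kappa=1$, and is at most $2\eta_j$ otherwise.

If $j\ge1$, all flags of level $j-1$ equal $1$. By ($*$), the registers of that level hold $J_{\nu1},\dots,J_{\nu b}$. By (G3) and the alternating signs, the drive is $4\eta_j$ times the parity of their $\kappa$th bits, and this parity is $(J_\nu)_\kappa$. If $j=0$, the leaf gates that are on are those of $\nu$. There are two of them when $J_\nu=\lambda(\nu)$, and at most one when $J_\nu=0$. This proves the claim.

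The field of $s_{j,\kappa}$ consists of its bias $-3\eta_j+B^j$, the drive, and a contribution from table gates of absolute value at most $2b\cdot4B^j=\eta_j/2$. Hence $s_j=J_\nu$.

Next we show $r_{j,i}=J_\nu$. If a table gate of this slot is on, then $r_{j,i}=s_j$ by (G1). Suppose none is on. Any counting gates with first index $j+1$ are off as well, because $v_{j,i}=0$. The field of $r_{j,i,\kappa}$ is then its bias plus the drive, and again $r_{j,i}=J_\nu$.

By (G1), both players' gates for the cell $(\nu,J_\nu)$ are now on. Lemma~\ref{lm:flag} gives $v_{j,i}=1$, a contradiction.
\end{proof}

\section{Equilibria and Lloyd's Minima}\label{sec:geom}

This section proves Theorem~\ref{th:geom}. We first build a rational dataset $\calD'$ with two heavily repeated points. We show that its Lloyd's minima, apart from certain ties, separate these two points and encode equilibria. An extra coordinate then removes the ties.

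\subsection{Construction of the Dataset}

Take an orthonormal basis consisting of $\ve_0$ and two vectors $\ve_i,\ve_i'$ for each $i\in I$. Let $\vw^\perp$ be the component of $\vw$ orthogonal to $\ve_0$. Put $\rho=20Q^6h$ and $T=2Q^{110}h$, and define
\[
\vx^\circ=Q^{109}h\,\ve_0+\sum_i\Big(\frac{\theta_i}{h_i}\ve_i+\rho\,\ve_i'\Big),\qquad \val=\frac{2\vx^\circ}{T}.
\]
Then $\ip{\val}{\ve_0}=1/Q$ and $\|\val^\perp\|\le Q^{-100}$.

\medskip
\noindent\textbf{Switches}.
For each gate $g$, let
\[
\vy_g=\frac{Q^6g(0)}{Q^{109}h}\,\ve_0+\sum_i\frac{w_{gi}}{h_i}\,\ve_i .
\]
For each variable $i$, let $m_i=Q^6h_i$. For $0\le k\le m_i$, let $U_k$ be $\sqrt{\rho^2-k^2}$ rounded to the nearest multiple of $1/(100\rho)$. The \emph{rungs} of ladder $i$ are
\[
\vy_{i,k}=\vp_{i,k}-\vp_{i,k-1}\quad(k\in[m_i]),\qquad\text{where }\ \vp_{i,k}=k\,\ve_i+U_k\,\ve_i' .
\]
Thus $\vy_{i,k}=\ve_i-u_k\ve_i'$ with $u_k=U_{k-1}-U_k$. We have $k\le\rho/20$, and $\sqrt{\rho^2-k^2}$ has second derivative at most $-1/\rho$. It follows that
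\begin{equation}\label{eq:ladder}
|u_k|\le0.06,\qquad u_{k+1}-u_k\ge0.98/\rho,\qquad \big|\,\|\vp_{i,k}\|^2-\rho^2\big|\le0.02 .
\end{equation}
The gate vectors and the rungs are called \emph{switches}. There are at most $2Q^7h$ of them, and each satisfies $\|\vy\|\le Q^2$ and $|\ip{\vy}{\ve_0}|\le Q^{-100}$.

\medskip
\noindent\textbf{Guards}.
Let $\gamma_q=Q^{-11}(3/2)^q$, and let $q^*$ be the first index with $\gamma_{q^*}\ge Q^8$. Then $3^{q^*}\le Q^{58}$. For each $\ve\in\{\pm\ve_i,\pm\ve_i':i\in I\}$ and each $0\le q\le q^*$, take $3^{q^*-q}Q^{28}h$ copies of $\val+\gamma_q\ve$. These points are the \emph{guards}. There are at most $6Q^{87}h$ of them, and their mean is $\val$.

\medskip
\noindent\textbf{The dataset}.
The list $\calD'$ has three parts.
\begin{itemize}
\item The \emph{positive part} has $T$ points: the guards, the point $\val+\vy$ for each switch $\vy$, and copies of $\val$ for the remainder.
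\item The \emph{negative part} has $T$ points: the point $-\val-\vy$ for each switch $\vy$, and copies of $-\val$ for the remainder.
\item The \emph{middle part} has the two points $\vy$ and $-\vy$ for each switch $\vy$.
\end{itemize}
The copies of $\pm\val$ are called \emph{anchors}. The points of $\calD'$ sum to zero and have norm at most $2Q^8$. At most $Q^{88}h$ of them are not anchors.

Call a Lloyd's minimum of $\calD'$ \emph{regular} if its two heads differ and it never separates two coincident anchors or two coincident guards.

\subsection{Separation of the Anchors}

The guards ensure that a cluster without anchors cannot be stable.

\begin{lemma}\label{lm:sep}
In a regular Lloyd's minimum of $\calD'$, the anchors $\val$ and $-\val$ lie in different clusters.
\end{lemma}

\begin{proof}
Suppose all anchors lie in $\calP^1$. Then $\|\vc^1\|\le Q^{88}h\cdot2Q^8/T\le Q^{-11}$. Let
\[
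\vn=\frac{\vc^2-\vc^1}{\|\vc^2-\vc^1\|},\qquad \tau=\tfrac12\ip{\vc^1+\vc^2}{\vn}.
\]
Points $\vw\in\calP^1$ have $\ip{\vw}{\vn}\le\tau$, and points $\vw\in\calP^2$ have $\ip{\vw}{\vn}\ge\tau$. In particular,
\begin{equation}\label{eq:tau}
|\ip{\val}{\vn}|\le\tau,\qquad \ip{\vc^2}{\vn}\ge2\tau-Q^{-11}.
\end{equation}

\emph{Case 1: $\calP^2$ contains no guard.} Its points have the form $\pm\vy$ or $\pm(\val+\vy)$, so $\tau\le2Q^2$. The outermost guards lie in $\calP^1$, so $Q^8|\ip{\ve}{\vn}|\le2\tau$ for every basis vector $\ve\ne\ve_0$. Hence $\|\vn^\perp\|\le4Q^{-6}\sqrt{2Q}\le Q^{-5}$.

It follows that $\tau\ge|\ip{\val}{\vn}|\ge1/(2Q)$, and that $|\ip{\vy}{\vn}|\le2Q^{-3}$ for every switch. The second bound gives $\ip{\vc^2}{\vn}\le\tau+2Q^{-3}$. With \eqref{eq:tau} this yields $\tau\le3Q^{-3}$, a contradiction.

\emph{Case 2: $\calP^2$ contains a guard.} By regularity it contains at least $Q^{28}h$ guards, and it has at most $Q^8h$ other points. Write the mean of its guards as $\val+\vu$, where $\vu\perp\ve_0$ and $\|\vu\|\le\frac32Q^8$. Then $\|\vc^2-\val-\vu\|\le Q^{-11}$. Therefore $\ip{\val}{\vc^2-\vc^1}\ge Q^{-2}/2$ and $\|\vc^2-\vc^1\|\le2Q^8$, which give $\ip{\val}{\vn}\ge Q^{-10}/4$. Put $\tau'=\tau-\ip{\val}{\vn}\ge0$. By \eqref{eq:tau},
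\begin{equation}\label{eq:far}
\ip{\vu}{\vn}\ge2\tau'+\ip{\val}{\vn}-2Q^{-11}>2\tau'+2Q^{-11}.
\end{equation}

We bound the same quantity from above, one ray at a time. Consider the guards of $\calP^2$ on the ray with direction $\ve$. If $\ip{\ve}{\vn}\le0$, their displacements from $\val$ have nonpositive projection on $\vn$. Otherwise they are all the guards of the ray from some index $q$ outward. Their mean distance from $\val$ is then at most that of the untruncated geometric sequence, namely
\[
\gamma_q\,\frac{\sum_{k\ge0}2^{-k}}{\sum_{k\ge0}3^{-k}}=\tfrac43\gamma_q .
\]
If $q=0$, this is less than $2Q^{-11}$. If $q\ge1$, it equals $2\gamma_{q-1}$, and $\gamma_{q-1}\ip{\ve}{\vn}\le\tau'$ because the guards of index $q-1$ lie in $\calP^1$. On every ray the mean projection is thus at most $2\tau'+2Q^{-11}$. This contradicts \eqref{eq:far}.
\end{proof}

\subsection{Recovering an Equilibrium}

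Fix a regular Lloyd's minimum. Let $\calP^\pm$ be the cluster containing $\pm\val$, with size $n_\pm$ and head $\vc^\pm$. For each switch, define from its two middle points
\[
\sigma(\vy)=\tfrac12\big(\mathbf1[\vy\in\calP^+]+\mathbf1[-\vy\in\calP^-]\big)\in\{0,\tfrac12,1\},
\qquad\text{and let}\qquad \vx=\vx^\circ+\sum_\vy\sigma(\vy)\,\vy .
\]

\begin{lemma}\label{lm:slab}
We have $\vc^\pm=\pm2\vx/n_\pm$ and $T\le n_\pm\le2T$. There is a number $t\ge0$ such that $\sigma(\vy)=1$ whenever $\ip{\vy}{\vx}>t$, $\sigma(\vy)=0$ whenever $\ip{\vy}{\vx}<-t$, and
\begin{equation}\label{eq:t}
t\le Q^{-2}\,\#\{\text{switches }\vy:\ |\ip{\vy}{\vx}|\le t\}.
\end{equation}
\end{lemma}

\begin{proof}
Each cluster has at least $Q^{110}h$ anchors and at most $Q^{88}h$ other points, so $\|\vc^\pm\mp\val\|\le Q^{-13}$. For $\vw\in\calD'$, the difference $\|\vw-\vc^-\|^2-\|\vw-\vc^+\|^2$ is therefore within $Q^{-3}$ of $4\ip{\vw}{\val}$. On the positive part $\ip{\vw}{\val}\ge Q^{-2}/2$, and on the negative part $\ip{\vw}{\val}\le-Q^{-2}/2$. These parts thus lie in $\calP^+$ and $\calP^-$, respectively.

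The positive part sums to $2\vx^\circ+\sum_\vy\vy$. The middle points in $\calP^+$ sum to $\sum_\vy(2\sigma(\vy)-1)\vy$. Hence $\calP^+$ sums to $2\vx$, and $\calP^-$ sums to $-2\vx$. The bisector of the two heads is the hyperplane
\[
\ip{\vw}{\vx}=\|\vx\|^2\,\frac{n_--n_+}{n_+n_-}.
\]
Let $t$ be the absolute value of the right side. The two statements about $\sigma$ follow. Finally, $\|\vx\|^2/(n_+n_-)=\|\vc^+\|\|\vc^-\|/4\le Q^{-2}/2$, and $|n_+-n_-|$ is at most twice the number of switches with $\sigma=\frac12$. This gives \eqref{eq:t}.
\end{proof}

Define
\[
z_i=\frac1{m_i}\sum_k\sigma(\vy_{i,k})\in[0,1],\qquad
f_i=\frac1{h_i}\Big(\theta_i+\sum_g\sigma(\vy_g)\,w_{gi}\Big).
\]
Then $\ip{\vx}{\ve_i}=m_iz_i+f_i$. By (N2), each $f_i$ is an odd integer, even if some values of $\sigma$ equal $\frac12$.

\begin{lemma}\label{lm:eq}
The point $z$ is Boolean and is an equilibrium. Moreover, $z_i=1$ exactly when $f_i>0$.
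\end{lemma}

\begin{proof}
\emph{Step 1: few gates are active.} Let $n_1$ be the number of gates with $\ip{\vy_g}{\vx}\ge-t$. All other gates have $\sigma=0$. Hence $|f_i|\le Q(1+n_1)$ and $|\ip{\vx-\vx^\circ}{\ve_0}|\le n_1$. Expanding the inner product gives
\[
\ip{\vy_g}{\vx}=Q^6g(z)+\ip{\vy_g}{\ve_0}\ip{\vx-\vx^\circ}{\ve_0}+\sum_i\frac{w_{gi}}{h_i}f_i ,
\]
and so
\begin{equation}\label{eq:gate}
|\ip{\vy_g}{\vx}-Q^6g(z)|\le2Q^3(1+n_1).
\end{equation}
Apply (N3) with $u=(t+2Q^3(1+n_1))/Q^6$. This gives $n_1\le Q+t/Q^5+2(1+n_1)/Q^2$, and hence $n_1\le2Q+t$.

\emph{Step 2: $t\le1/4$.} By \eqref{eq:ladder}, $\ip{\vx}{\ve_i'}\ge\rho-0.06\,m_i\ge0.99\rho$. The numbers
\[
\ip{\vy_{i,k}}{\vx}=\ip{\vx}{\ve_i}-u_k\ip{\vx}{\ve_i'}
\]
therefore fall by at least $0.9$ whenever $k$ increases by one. At most $1+3t$ of them lie in $[-t,t]$. Together with Step 1 and \eqref{eq:t}, this gives
\[
t\le Q^{-2}\big(2Q+t+Q(1+3t)\big)\le4(1+t)/Q ,
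\]
so $t\le1/4$.

\emph{Step 3: each ladder is at an end.} Suppose $f_i\ge1$ and $z_i<1$. Let $k$ be the first rung with $\sigma_k:=\sigma(\vy_{i,k})<1$. Then $\ip{\vy_{i,k}}{\vx}\le t$, so by Step 2 all later rungs have $\sigma=0$. The projection of $\vx$ on the span of $\ve_i,\ve_i'$ is thus $\vp_{i,k-1}+\sigma_k\vy_{i,k}+f_i\ve_i$. Consequently
\begin{equation}\label{eq:rung}
\ip{\vy_{i,k}}{\vx}=f_i+\tfrac12\big(\|\vp_{i,k}\|^2-\|\vp_{i,k-1}\|^2\big)+\big(\sigma_k-\tfrac12\big)\|\vy_{i,k}\|^2 .
\end{equation}
By \eqref{eq:ladder}, the right side is within $0.6$ of $f_i$. It therefore exceeds $t$, a contradiction.

Suppose instead that $f_i\le-1$ and $z_i>0$. Let $k$ be the last rung with $\sigma_k>0$. Then $\ip{\vy_{i,k}}{\vx}\ge-t$, all earlier rungs have $\sigma=1$, and \eqref{eq:rung} holds again. It gives $\ip{\vy_{i,k}}{\vx}\le-0.4<-t$, a contradiction. Thus $z_i=1$ if $f_i>0$, and $z_i=0$ if $f_i<0$.

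\emph{Step 4: the gates are evaluated correctly.} Since $z$ is Boolean, each $g(z)$ is an odd integer. By Steps 1 and 2, the error in \eqref{eq:gate} is at most $Q^5$. Hence $\sigma(\vy_g)=1$ if $g$ is on at $z$, and $\sigma(\vy_g)=0$ otherwise. It follows that $h_if_i=\phi_i(z)$, and Step 3 shows that $z$ is an equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:geom}]
Let $N'=|\calD'|\le5Q^{110}h$. The coordinates of $\calD'$ have a common denominator of size $(Qh)^{O(1)}$ that depends only on the frame. Multiply the data by this denominator and by $2N'^2$. For any partition into two nonempty clusters, the squared distances from a data point to the two centroids are now either equal or differ by at least $4$.

Append one coordinate. It equals $1$ at a single \emph{marked} point, the middle point $\vy_{i,1}$ of some fixed ladder, and $0$ at all other points. This is the dataset $\calD$, and (i) holds by construction.

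Take a Lloyd's minimum of $\calD$. The new coordinate changes each difference of squared distances by at most $1$, so the same partition is a Lloyd's minimum of $\calD'$. An unmarked point that is tied in $\calD'$ is, in $\calD$, strictly closer to the head of the cluster without the marked point. Coincident unmarked points therefore share a cluster. If the two heads coincided in $\calD'$, all points would be tied. The marked point would then be alone in its cluster and equal to the overall mean $\mathbf0$, which it is not. So the minimum is regular, and Lemma~\ref{lm:eq} yields an equilibrium $z$.

Let $h_i=h$. If $z_i=1$, all $Q^6h$ middle points $\vy_{i,k}$ share the cluster of $\val$. If $z_i=0$, none does. Since $Q^{-114}N'<h$, majority votes over these points and over the copies of $\val$ recover $z_i$ from the corrupted labels.

For heads, undo the scaling, so that the permitted error is at most $Q^{-105}$. The sign of the $\ve_0$ coordinate identifies $\vc^+$. The number $\ip{\vc^+}{\ve_i}=2(m_iz_i+f_i)/n_+$ is at least $Q^{-104}/2$ if $z_i=1$, and is negative if $z_i=0$. The two cases can therefore be told apart.
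\end{proof}

\section{Lower Bounds on General Graphs}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $b$ be a power of two with $8\le b\le\log N$. With $Q$ and $B=128b$ as in Section~\ref{sec:net}, let $L$ be the largest integer such that $5Q^{110}B^L\le N$. Then $d=O(\log N)$ and $Q=(\log N)^{O(1)}$. Also $L\le\log N/\log B$, and maximality gives $B^L\ge N/(\log N)^{O(1)}$. Hence
\begin{equation}\label{eq:size}
(b/4)^L=2^{-9L}B^L\ge N^{1-9/\log B}\big/(\log N)^{O(1)} .
\end{equation}

Given sets $X,Y$, form the network of Theorem~\ref{th:net} and the dataset of Theorem~\ref{th:geom}. It has at most $N$ points, dimension $O(bLd)$ and coordinates of size $N^{O(1)}$. Choose $C$ so large that these coordinates are at most $N^C$ and $\delta\le Q^{-114}$.

Choose two agents $m_A,m_B$ at distance $\diam(G)$. Give $m_B$ the points of Bob's gates, and give $m_A$ all other points. The data of $m_A$ depends only on $X$, and that of $m_B$ only on $Y$. If the promise holds and the clustering protocol succeeds, the two theorems let $m_A$ compute $J_{\rm root}$ from its own output.

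For $0\le k<\diam(G)$, consider the links that join agents at distance $k$ from $m_A$ to agents at distance $k+1$. These cuts are pairwise disjoint. For any one of them, let Alice simulate the agents within distance $k$ of $m_A$, and let Bob simulate the others. The string $\Pi_k$ of messages crossing the cut, followed by Alice's $d$-bit answer, is the transcript of a protocol for the checkpoint problem. A random bit string $\Pi_k$ has entropy at most $2\,\mathbb E|\Pi_k|+1$. Theorem~\ref{th:check} therefore gives $\mathbb E|\Pi_k|\ge2^{-15}(b/4)^L-d$. Summing over the cuts, the cost is at least
\[
\diam(G)\,\big(2^{-15}(b/4)^L-d\big).
\]

Take $b$ to be the largest power of two not exceeding $\log N$. The dimension is then $O(\log^3N/\log\log N)$, and we pad it with zero coordinates to reach $p$. Now \eqref{eq:size} gives the first lower bound. Taking instead a constant $b$ with $9/\log B<\varepsilon$ gives dimension $O_\varepsilon(\log^2N)$ and the second lower bound.

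For the upper bound, route every point along a shortest path to one agent. That agent computes a Lloyd's minimum and returns each label along the same path.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:K}]
Take a hard dataset with at most $N-K$ points, and let $R=N^{O(1)}$ be a public integer bound on their norms. Give $m_A$ the additional points $(4N)^jR\,\ve_0$ for $j=1,\dots,K-2$.

Consider a Lloyd's minimum and the farthest added point. All other points have norm at most $R'=(4N)^{K-3}R$. The head of the cluster containing the farthest point has norm greater than $3R'$, while every other head has norm at most $R'$. Every other point is therefore strictly closer to another head, and the farthest point is alone in its cluster. Remove it and repeat. What remains is a Lloyd's minimum of the original data with two clusters, and the majority votes of Theorem~\ref{th:geom} still apply. The claim for Hartigan minima holds because they are Lloyd's minima.
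\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stream}]
We may assume $P\le N$. Two agents can simulate the algorithm by passing its memory back and forth, at a cost of $O(P(S+\log N))$ bits. Apply Theorem~\ref{th:main} to the graph with one edge.
\end{proof}

\section{Conclusions}

In polylogarithmic dimension, finding a Lloyd's minimum of distributed data is, up to a factor $N^{o(1)}$, as expensive as collecting the data. This holds with two clusters, on every connected network, and at inverse polylogarithmic accuracy. A method that is to communicate much less must rely on assumptions about the data, or aim at a different guarantee such as near-optimal cost.

Two questions remain open. Our construction uses dimension at least of order $\log^2N$, and we do not know the communication cost in a fixed dimension such as the plane. We also do not know whether the factor $N^{o(1)}$ can be reduced to a power of $\log N$.

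\section*{Appendix A}
\noindent\textbf{List of Recurring Symbols.}
\begin{itemize}
\item $M,N,p,K$: the number of agents, the bound on the number of points, the dimension and the number of clusters
\item $b,L,n,d$: the branching, depth, number of leaves and address length of the tree
\item $X_\nu,Y_\nu,J_\nu$: the players' sets at node $\nu$ and their common element
\item $h_i,\theta_i,w_{gi},\phi_i$: the scales, biases, weights and fields of a network
\item $Q,h$: the size parameters of Definition~\ref{def:net}
\item $v_{j,i},r_{j,i},s_j$: the flags, registers and hint of level $j$
\item $\pm\val,\ \vy_g,\ \vy_{i,k}$: the anchors, gate vectors and rungs
\item $\sigma(\vy),\ \vx$: the state of a switch, and half the sum of the cluster containing $\val$
\end{itemize}

\end{document}
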